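\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\title{Optimal Budget Exponent for Adaptive Influence Maximization via Phantom Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\begin{document}
\maketitle

\begin{abstract}
In \emph{adaptive influence maximization}, seeds are placed in a network one after another, using feedback on the earlier ones, so as to maximize the expected size of an independent cascade. If the whole cascade of each seed is observed, the greedy policy with $k\ln(1/\varepsilon)$ seeds obtains a $1-\varepsilon$ fraction of the spread of the best policy with $k$ seeds. Under \emph{myopic feedback}, where a seed reveals only its own outgoing edges, the greedy guarantee was claimed and later retracted, and subsequent work has recovered constant fractions of the optimum.

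We determine the exponent of the number of seeds that an efficient policy needs in order to reach a $1-\varepsilon$ fraction under myopic feedback. We give a polynomial-time policy that uses $k\,\varepsilon^{-1/2-o(1)}$ seeds on every graph. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent $1/2$ cannot be lowered, so no efficient policy restores the logarithmic bound. In contrast, adaptive greedy, non-adaptive greedy and even optimal non-adaptive seed sets need $\Theta(k/\varepsilon)$ seeds in the worst case. Myopic feedback thus gives a quadratic saving in the budget overhead, and the greedy policy misses it. Our policy spends seeds only to observe them, and it adds rare fictitious edges to its own observations. We bound the harm done by these edges by counting important cuts.
\end{abstract}

\section{Introduction}
Influence maximization, as formulated by Kempe, Kleinberg and Tardos~\cite{KKT}, asks for $k$ nodes of a network, the \emph{seeds}, from which a random cascade reaches as many nodes as possible in expectation. In the Independent Cascade (IC) model each edge is live with its own probability, independently of the others, and the cascade travels along live edges. Golovin and Krause~\cite{GK} introduced the adaptive version, in which a policy receives feedback after each seed. With \emph{full-adoption} feedback it sees the entire cascade of the seed. With \emph{myopic} feedback it sees only which edges leaving the seed are live. We write $\OPT(k)$ for the largest expected spread of a policy with $k$ seeds.

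For full-adoption feedback, Golovin and Krause proved that the adaptive greedy policy with $\ell$ seeds has expected spread at least
\begin{equation}\label{eq:GK}
\bigl(1-e^{-\ell/k}\bigr)\OPT(k).
\end{equation}
At $\ell=k$ this is the factor $1-1/e$. For larger $\ell$ it says that a logarithmic increase of the budget makes up for not knowing the optimal policy. Bounds of this type underlie the logarithmic guarantees for seed minimization. The proof of \eqref{eq:GK} uses adaptive submodularity. The conference version of~\cite{GK} asserted this property for myopic feedback as well, and the authors later withdrew the assertion with a counterexample.

Work on the myopic model has since tried to recover as much of \eqref{eq:GK} as possible. Peng and Chen~\cite{PC} proved that both the adaptive and the non-adaptive greedy algorithm obtain $\frac14(1-\frac1e)\OPT(k)$ with $k$ seeds, and that neither guarantees $1-\frac1e$. They also found that the worst-case ratio of the adaptive algorithm is no better than that of the non-adaptive one. D'Angelo, Poddar and Vinci~\cite{DPV} proposed to compare an algorithm with the adaptive optimum directly, using the probabilities with which the optimum selects each node and an auxiliary process that gives seeds a second chance. They state factors $\frac12(1-\frac1e)$ and $1-\frac1{\sqrt e}$ for the non-adaptive and the adaptive greedy algorithm. Their recurrence for the latter, continued for $\ell$ steps, would give \eqref{eq:GK} with $2k$ in place of $k$; see, however, Remark~\ref{rem:dpv}.

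Two questions lie behind these results. Does any efficient policy satisfy a bound like \eqref{eq:GK} under myopic feedback, and if not, what replaces it? And can an efficient policy use myopic feedback to obtain a worst-case guarantee that non-adaptive seeding cannot?

\subsection*{Our Contribution}
We answer both questions. The table gives the worst-case ratio $\ell/k$ needed to obtain $(1-\varepsilon)\OPT(k)$ with $\ell$ seeds under myopic feedback.

\begin{center}
\begin{tabular}{lll}
\hline
Strategy & $\ell/k$ & Reference\\
\hline
Optimal non-adaptive set & $\Theta(1/\varepsilon)$ & Proposition~\ref{prop:lb}, Theorem~\ref{thm:greedy}\\
Greedy, adaptive or not & $\Theta(1/\varepsilon)$ & Proposition~\ref{prop:lb}, Theorem~\ref{thm:greedy}\\
Our policy & $\le\varepsilon^{-1/2-o(1)}$ & Theorem~\ref{thm:main}\\
Any polynomial-time policy & $\ge\varepsilon^{-1/2+o(1)}$ & Theorem~\ref{thm:hard}\\
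\hline
\end{tabular}
\end{center}

The last two rows are the main result. They say that the error term $e^{-\ell/k}$ of \eqref{eq:GK} must be replaced by $(k/\ell)^{2\pm o(1)}$. The policy works on arbitrary directed graphs, and its overhead $\ell/k$ depends on $\varepsilon$ alone. The last row assumes the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$; the other rows are unconditional. To our knowledge, Theorem~\ref{thm:main} is the first guarantee for an efficient myopic policy on general graphs that non-adaptive seed sets provably cannot meet. Our results concern enlarged budgets, and they do not improve the constant factor at $\ell=k$.

The policy rests on two new tools. The first is a decomposition (Lemma~\ref{lem:pool}), which computes a small family of outcomes outside which observations are of limited use to every policy. The second is an exploration procedure for that family. It corrupts its own feedback with \emph{phantom edges} in order to limit the effort spent on any one outcome. We show that an outcome is very unlikely to be hidden by phantom edges in all of several phases (Lemma~\ref{lem:lost}).

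\subsection*{Related Work}
\subparagraph*{Adaptive Influence Maximization.}
The closest works are \cite{GK,PC,DPV}. From~\cite{DPV} we take the direct comparison with the optimum through its selection probabilities. Our phantom edges were suggested by the extra chances of~\cite{PC,DPV}. There these are a device of the analysis, whereas our policy actually samples them, at a low rate. Salha et al.~\cite{Salha} recover adaptive submodularity under myopic feedback by changing the diffusion model and the objective. Chen et al.~\cite{CPST} compare the two greedy algorithms with each other. For full-adoption feedback, seed minimization is studied in~\cite{VL,Tang}, and de Azevedo and Hennebelle~\cite{AH} recently showed that the adaptivity gap lies between $2.618$ and $O(\log n/\log\log n)$.

\subparagraph*{Adaptive Optimization and Technical Tools.}
When the objective depends only on the independent states of the selected items, tight adaptivity gaps are known~\cite{AN,BSZ}. In stochastic covering, limited adaptivity can cost polynomial factors~\cite{GV,AAK}, and the example of Proposition~\ref{prop:lb} is in that spirit. We use the reverse reachable sets of Borgs et al.~\cite{BBCL}, a coupling in the style of O'Donnell et al.~\cite{OSSS}, an edge-flipping argument of a kind common in percolation~\cite{ACCFR}, and important cuts~\cite{Marx,CLL,Cygan}. The hardness proof starts from a theorem of Raghavendra, Steurer and Tulsiani~\cite{RST}. Manurangsi~\cite{Man} earlier used small-set expansion to prove hardness for dense subgraph problems.

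\subsection*{Organization of the Paper}
Section~\ref{sec:overview} explains the approach on a small example, and Section~\ref{sec:prel} sets up the model. Section~\ref{sec:greedy} states the decomposition and applies it to the greedy algorithms. Section~\ref{sec:policy} presents our policy and Section~\ref{sec:hard} the matching hardness result. Section~\ref{sec:future} lists open problems. All lemmas are proved in the appendix.

\section{Overview of the Approach: A Single Relay}\label{sec:overview}
Take a root $b$, a relay $w$ and $m$ targets. The edge $(b,w)$ is always live, and each edge from $w$ to a target fails with a small probability $f$. Once $b$ is a seed, seeding $w$ activates nobody. It does, however, reveal which targets were missed.

\begin{proposition}\label{prop:lb}
For all $\ell\ge k\ge4$ there is a graph on which every set of $\ell$ seeds, and also the adaptive greedy policy with $\ell$ seeds, has expected spread at most $\bigl(1-\frac{k}{72\ell}\bigr)\OPT(k)$.
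\end{proposition}
\begin{proof}
Let $m=8\ell$ and $f=k/m$, and let $Z$ be the expected spread of $\{b\}$. A fixed set of $\ell$ seeds has expected spread at most $Z+\ell f=Z+k/8$. Adaptive greedy first selects $b$. After that $w$ has marginal gain $0$ and every unselected target has gain $f$, so it selects only targets and obeys the same bound.

Another policy seeds $b$, then $w$, then up to $k-2$ missed targets. The number of missed targets is binomial with mean and median $k$. Hence $\OPT(k)\ge Z+(k-2)/2\ge Z+k/4$. Finally, $\OPT(k)\le m+2\le9\ell$.
\end{proof}

\begin{remark}\label{rem:dpv}
Lemmas 6 and 11 in the arXiv version of~\cite{DPV} assert that a second chance at most doubles the marginal gain of a node. This fails in the graph above. Given the seed $b$, node $w$ has gain $0$ with one chance and gain $mf(1-f)$ with two. The proofs of the two factors quoted in the introduction use these lemmas and therefore need repair. We do not claim that the factors themselves are false, and we use no result of~\cite{DPV}.
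\end{remark}

Suppose that we may use about $\tau k$ seeds. If $f\ge1/\tau$, seeding targets blindly gains as much as $k$ informed choices. So information matters only for failures of probability below $1/\tau$, and these carry about a $1/\tau$ fraction of the spread. Lemma~\ref{lem:pool} extends this dichotomy to all graphs. Ignoring the rare failures gives the error $1/\tau$ of the greedy algorithms.

To gain a second factor $1/\tau$, we keep seeding nodes whose edges bear on at least a $1/(\tau k)$ fraction of the remaining rare failures. When no such node is left, no policy with $k$ seeds can find more than a $1/\tau$ fraction of them. The difficulty is that, in a deep graph, there is no evident bound on the length of this process. We force progress by occasionally pretending that a failed edge was live, and setting aside the failures that it would have prevented. These are taken up again in the next phase. A failure that is set aside in every phase corresponds to a much likelier configuration in which the pretended edges really are live and form a cut. There are few ways to recover the failure from that configuration, so such failures are negligible.

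For the hardness result we use many relays. A failure can then be detected only by observing a whole tuple of groups of relays, and finding a few groups that contain many tuples is a dense subhypergraph problem.

\section{Adaptive Influence Maximization with Myopic Feedback: Preliminaries}\label{sec:prel}
\subparagraph*{Independent Cascade Model.}
An \emph{influence graph} is a directed graph $G=(V,E)$ on $n$ nodes with a probability $p_e\in[0,1]$ on each edge. The \emph{live-edge graph} $L$ contains each edge $e$ independently with probability $p_e$. For $S\subseteq V$, let $\sigma(S)$ be the expected number of nodes reachable from $S$ in $L$.

\subparagraph*{Adaptive Policies.}
A policy $\pi$, possibly randomized, selects seeds one at a time. After selecting $v$ it learns which edges leaving $v$ are live. We write $S(\pi)$ for its final seed set and $\sigma(\pi)$ for the expected number of nodes reachable from $S(\pi)$. The policy has \emph{budget} $k$ if $|S(\pi)|\le k$ always, and $\OPT(k)$ is the maximum of $\sigma(\pi)$ over such policies. We assume $1\le k\le n$, so that $\OPT(k)\ge k$.

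Conditioned on the history of a policy, $L$ is again the live-edge graph of an influence graph: observed edges have probability $0$ or $1$, and the others are unchanged. We call it the \emph{conditioned instance}. The \emph{non-adaptive greedy} algorithm repeatedly adds to its set $S$ a node $v$ maximizing $\sigma(S\cup\{v\})$. The \emph{adaptive greedy} policy does the same in the conditioned instance.

\subparagraph*{Reverse Reachable Sets.}
Let $R_t$ be the set of nodes from which $t$ is reachable in $L$, including $t$. An edge \emph{enters} a set $A$ if its head is in $A$ and its tail is not. For $A\ni t$, we have $R_t=A$ exactly when every node of $A$ reaches $t$ by live edges inside $A$ and no live edge enters $A$. For $t\notin P$, let $R_t^{-P}$ be the set of nodes that reach $t$ after the nodes of $P$ are deleted. If $t\in A$ and $A\cap P=\emptyset$, then
\begin{equation}\label{eq:delete}
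R_t=A\iff R_t^{-P}=A\text{ and no live edge goes from $P$ to $A$},
\end{equation}
and the two events on the right are independent.

For a family $\cA$ of subsets of $V$, define its \emph{mass} and the part of it that $\pi$ collects:
\[
\mu(\cA):=\sum_{t\in V}\PP[R_t\in\cA],\qquad
\sigma(\pi;\cA):=\sum_{t\in V}\PP[R_t\in\cA,\ S(\pi)\cap R_t\neq\emptyset].
\]
We write $\mu(A)$ for $\mu(\{A\})$. Thus $\sigma(S)$ is the mass of the sets that meet $S$, $\sigma(\pi)=\sigma(\pi;2^V)$, and $\sigma(\pi;\cA)\le\mu(\cA)$. The most that one fixed seed collects from $\cA$ is
\[
\delta(\cA):=\max_{v\in V}\mu(\{A\in\cA:v\in A\}).
\]

\subparagraph*{The Effect of Observations.}
For $v\notin A$, let $r_v(A)$ be the probability that some edge from $v$ to $A$ is live. For $v\in A$, let $r_v(A):=1$. For $P\subseteq V$, let
\[
u_P(A):=\prod_{v\in P\setminus A}\bigl(1-r_v(A)\bigr).
\]
If $\mu(A)>0$ then $u_P(A)>0$, and sums weighted by $\mu$ range over such sets only. The following lemma is our only means of bounding the optimal policy.

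\begin{lemma}\label{lem:couple}
Let $\pi$ be a policy and $x_v:=\PP[v\in S(\pi)]$. For all disjoint $A,P\subseteq V$,
\[
u_P(A)\,\sigma(\pi;\{A\})\le\mu(A)\sum_{v\notin P}x_v\,r_v(A).
\]
\end{lemma}

\section{The Efficiency of the Greedy Algorithms}\label{sec:greedy}
In this section we show that Proposition~\ref{prop:lb} is tight up to a constant.

\begin{theorem}\label{thm:greedy}
On every influence graph, the non-adaptive and the adaptive greedy algorithm with $\ell$ seeds have expected spread at least $(1-96k/\ell)\OPT(k)$.
\end{theorem}

\subsection{Isolating the Rare Failures}
The next lemma finds a set $P$ that plays the role of the relay in Section~\ref{sec:overview}. This set is never seeded as a whole, and it may be much larger than the budget.

\begin{lemma}\label{lem:pool}
Let $\tau\ge6$ and let $\cO$ be a family of subsets of $V$. There is a set $P\subseteq V$ such that the family
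\[
\cC:=\{A\in\cO:\ A\cap P\neq\emptyset\ \text{ or }\ u_P(A)<2/\tau\}
\]
has the following properties:
\begin{enumerate}
\item[(a)] $\mu(\cC)\le4\sigma(P)/\tau$;
\item[(b)] $\sigma(\pi;\cO\setminus\cC)\le3\tau k\,\delta(\cO)$ for every policy $\pi$ with budget $k$.
\end{enumerate}
Such a set is obtained from $P=\emptyset$ by adding single nodes for as long as this increases
\[
\Phi(P):=\sum_{A\in\cO}\mu(A)\Bigl(\min\bigl\{\tau,\,1/u_P(A)\bigr\}-1-2\tau\cdot\one[A\cap P\neq\emptyset]\Bigr).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:greedy}}
Let $S\subseteq V$ and $\tau\ge8$, and apply Lemma~\ref{lem:pool} to the family $\cO$ of sets disjoint from $S$. A set that meets $P$ either meets $S$ or lies in $\cC$, so $\sigma(P)\le\sigma(S)+\mu(\cC)$. Part (a) then gives $\mu(\cC)\le8\sigma(S)/\tau$. Together with part (b), this yields
\begin{equation}\label{eq:onestep}
\OPT(k)\le\Bigl(1+\frac8\tau\Bigr)\sigma(S)+3\tau k\max_{v\in V}\bigl(\sigma(S\cup\{v\})-\sigma(S)\bigr).
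\end{equation}

Let $g_j$ be the expected spread of either algorithm after $j$ steps. Then
\[
\OPT(k)\le(1+8/\tau)\,g_j+3\tau k\,(g_{j+1}-g_j).
\]
For the non-adaptive algorithm this is \eqref{eq:onestep}. For the adaptive one, apply \eqref{eq:onestep} in the conditioned instance and take expectations. The optimum of that instance has expectation at least $\OPT(k)$, because the original optimal policy can be run in it.

Put $e_j:=1-g_j/\OPT(k)$. This sequence is non-increasing, and we may assume $e_\ell>0$. Choosing $\tau=16/e_j$ gives $e_{j+1}\le e_j-e_j^2/(96k)$, and hence $1/e_{j+1}\ge1/e_j+1/(96k)$. Therefore $e_\ell\le96k/\ell$. \qed

\section{The Efficiency of the Phantom-Edge Policy}\label{sec:policy}
\begin{theorem}\label{thm:main}
There is a randomized policy with myopic feedback that, given an influence graph, $k$ and $\varepsilon\in(0,\frac12]$, runs in time polynomial in the input size and $1/\varepsilon$, has budget
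\[
\frac{k}{\sqrt\varepsilon}\cdot2^{O(\sqrt{\log(1/\varepsilon)})},
\]
and has expected spread at least $(1-\varepsilon)\OPT(k)$.
\end{theorem}

We use the parameters
\begin{gather*}
J:=\lceil\log_2(8/\varepsilon)\rceil,\qquad s:=\lceil\sqrt J\,\rceil,\qquad\tau:=\lceil8J/\sqrt\varepsilon\,\rceil,\\
\eta:=16^{-s},\qquad T:=\lceil\tau k\ln(\tau)/\eta\rceil.
\end{gather*}
A planning stage, which uses no feedback, computes a set $S$ and a family $\cB$. The policy then runs an exploration policy $\rho$ for $\cB$, and finally seeds $S$. We first assume that all expectations are computed exactly. Sampling errors are treated at the end of the section.

\subparagraph*{Planning Stage.}
Start with $S:=\emptyset$ and $\cO_0:=2^V$. For $j=1,\dots,J$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:pool} to $\cO_{j-1}$, obtaining $P_j$ and $\cC_j$. Let $\cO'_j:=\cO_{j-1}\setminus\cC_j$.
\item Repeat $6\tau k$ times: add to $S$ a node $v$ that maximizes the mass of $\{A\in\cO'_j:v\in A,\ A\cap S=\emptyset\}$.
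\item Let $\cO_j:=\{A\in\cO'_j:A\cap S=\emptyset\}$.
\end{enumerate}
Let $\cB$ consist of the members of $\cC_1\cup\dots\cup\cC_J$ that are disjoint from the final set $S$. Membership in each of these families can be tested in polynomial time.

\subparagraph*{Phantom Edges.}
When $\rho$ seeds a node, it observes the live edges leaving it. It declares each other edge $e$ leaving that node \emph{phantom}, independently with probability $\eta p_e$. An edge that is neither live nor phantom is \emph{dead}. Phantom edges carry no influence.

\subparagraph*{Exploration Policy.}
The policy $\rho$ has $s$ phases. Let $Q_i$ be the set of seeds selected in phase $i$, and let $Q$ be the set of all seeds selected so far. At a given moment of phase $i$, a set $A$ is \emph{pending} if
\begin{enumerate}
\item[(i)] $A\in\cB$, $A\cap Q=\emptyset$, and no live edge goes from $Q$ to $A$;
\item[(ii)] for every $j<i$, some phantom edge goes from $Q_j$ to $A$;
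\item[(iii)] so far, no phantom edge goes from $Q_i$ to $A$.
\end{enumerate}
Let $\mu_h$ denote mass in the instance conditioned on the current history $h$, and put
\[
M:=\sum_{A\text{ pending}}\mu_h(A),\qquad I_v:=\sum_{A\text{ pending}}\mu_h(A)\,r_v(A)\quad(v\notin Q).
\]
While the phase has selected fewer than $T$ seeds and some $v\notin Q$ has $I_v>M/(\tau k)$, the policy seeds the first such node in a fixed order. Otherwise the phase ends.

By \eqref{eq:delete}, a pending set $A$ satisfies
\begin{equation}\label{eq:post}
\mu_h(A)=\sum_{t\notin Q}\PP[R_t^{-Q}=A],
\end{equation}
where $Q$ is held fixed and the probability refers to a fresh live-edge graph. Conditions (i) and (iii) treat live and phantom edges leaving $Q_i$ alike. Hence $\rho$ has the following property.
\begin{quote}
$(\ast)$ The choices made in phase $i$ depend only on the states of the edges leaving $Q_1\cup\dots\cup Q_{i-1}$ and on which edges leaving $Q_i$ are dead.
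\end{quote}

\subsection{From the Adaptive Optimum to the Rare Failures}
The planning stage confines almost all of the advantage of an adaptive policy over $S$ to a family of small mass.

\begin{lemma}\label{lem:plan}
We have $\mu(\cB)\le8J\sigma(S)/\tau$. Moreover, every policy $\pi$ with budget $k$ satisfies $\sigma(\pi)\le(1+2^{1-J})\,\sigma(S)+\sigma(\pi;\cB)$.
\end{lemma}

\subsection{From the Rare Failures to the Exploration Policy}
Let $\pi$ and $\rho$ run separately on the same live-edge graph. The sets that remain pending when a phase ends are of little value to $\pi$.

\begin{lemma}\label{lem:phase}
For every policy $\pi$ with budget $k$ and every phase $i$,
\[
\sum_{t\in V}\PP\bigl[R_t\text{ is pending at the end of phase }i,\ S(\pi)\cap R_t\neq\emptyset\bigr]\le\frac{2\mu(\cB)}{\tau}.
\]
\end{lemma}

Call a node $t$ \emph{lost} if $S(\rho)\cap R_t=\emptyset$ and, for every $i\le s$, some phantom edge goes from $Q_i$ to $R_t$. Later phases react to earlier ones, so we cannot multiply probabilities over the phases. We use a counting theorem instead. A \emph{$(Q,t)$-cut} of a directed graph is a set of edges that meets every path from $Q$ to $t$.

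\begin{fact}[{\cite{Marx,CLL}; see \cite[Chapter 8]{Cygan}}]\label{fact:cuts}
Let $H$ be a directed graph, $Q$ a set of nodes, $t\notin Q$, and $N\ge0$ an integer. There is a family of at most $4^N$ $(Q,t)$-cuts, each of size at most $N$, with the following property. For every $(Q,t)$-cut $C$ with $|C|\le N$ there is a member $C'$ such that every node that reaches $t$ in $H-C$ also reaches $t$ in $H-C'$.
\end{fact}

The family consists of the important cuts between $t$ and $Q$ in the reverse of $H$.

\begin{lemma}\label{lem:lost}
We have $\sum_{t\in V}\PP[t\text{ is lost}]\le2^{1-s^2}\sigma(\rho)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
The number of seeds is at most $6\tau kJ+sT$, which is within the stated budget. Let $\mathrm{ALG}$ be the expected spread of $S\cup S(\rho)$, and let $\pi$ be optimal for budget $k$. No member of $\cB$ meets $S$, so
\begin{equation}\label{eq:alg}
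\mathrm{ALG}\ge\sigma(S)+\sigma(\rho;\cB).
\end{equation}

Suppose that $R_t\in\cB$ meets $S(\pi)$ but not $S(\rho)$. Then $R_t$ satisfies (i) throughout, since no live edge enters it. If $t$ is not lost, there is a first phase $i$ in which no phantom edge goes from $Q_i$ to $R_t$, and $R_t$ is pending at the end of that phase. Lemmas~\ref{lem:phase} and~\ref{lem:lost} therefore give
\begin{equation}\label{eq:explore}
\sigma(\pi;\cB)\le\sigma(\rho;\cB)+\frac{2s}{\tau}\mu(\cB)+2^{1-s^2}\sigma(\rho).
\end{equation}
It follows that
\begin{align}
\OPT(k)&\le(1+2^{1-J})\,\sigma(S)+\sigma(\pi;\cB)\label{eq:c1}\\
&\le\sigma(S)+\sigma(\rho;\cB)+\Bigl(2^{1-J}+\frac{16sJ}{\tau^2}\Bigr)\sigma(S)+2^{1-s^2}\sigma(\rho)\label{eq:c2}\\
&\le\Bigl(1+\frac{3\varepsilon}{4}\Bigr)\mathrm{ALG}.\label{eq:c3}
\end{align}
Here \eqref{eq:c1} is the second part of Lemma~\ref{lem:plan}, and \eqref{eq:c2} combines its first part with \eqref{eq:explore}. For \eqref{eq:c3} we use \eqref{eq:alg}, the bounds $\sigma(S),\sigma(\rho)\le\mathrm{ALG}$, and the fact that each of $2^{1-J}$, $16sJ/\tau^2$ and $2^{1-s^2}$ is at most $\varepsilon/4$.

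It remains to implement the policy. By \eqref{eq:post}, every quantity it uses is a sum over $t$ of expectations of a function of $R_t$ or $R_t^{-Q}$. These functions are computable in polynomial time and bounded by $O(\tau)$. Polynomially many samples therefore estimate all the quantities within $\xi:=\varepsilon/(200\tau)$, except with an arbitrarily small inverse-polynomial probability. We modify the three selection rules as follows.
\begin{itemize}
\item A node is added to $P$ when the estimated increase of $\Phi$ exceeds $\xi$. Then $\Phi(P)\ge0$ still holds, and no node increases the final value by more than $2\xi$. This adds $2k\xi$ to Lemma~\ref{lem:pool}(b).
\item The greedy steps maximize the estimated mass. This loses at most $12\tau k\xi$ in each inequality \eqref{eq:epoch} in the proof of Lemma~\ref{lem:plan}. That proof takes a weighted average of these inequalities.
\item The policy $\rho$ seeds $v$ when the estimates satisfy $I_v>M/(\tau k)+2\xi$. Every seed then meets the exact rule, and a phase that stops early has $I_v\le M/(\tau k)+4\xi$ for all $v\notin Q$. This adds $4k\xi$ to Lemma~\ref{lem:phase}.
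\end{itemize}
Property $(\ast)$ holds for every fixed value of the random bits used for sampling, so Lemma~\ref{lem:lost} is unaffected. The total additional loss is at most $(2+12\tau+4s)k\xi\le\varepsilon\OPT(k)/8$. All spreads are at most $n$, so the event that some estimate is inaccurate can be made to cost at most another $\varepsilon\OPT(k)/8$. Hence $\mathrm{ALG}\ge(1-\varepsilon)\OPT(k)$. \qed

\section{The Limits of Efficient Policies}\label{sec:hard}
The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer~\cite{RS} states that for every $\zeta>0$ there is $\beta>0$ for which it is NP-hard to distinguish two kinds of graphs: those in which some vertex set of volume $\beta$ has expansion at most $\zeta$, and those in which all such sets have expansion at least $1-\zeta$.

\begin{theorem}\label{thm:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\alpha\in(0,\frac12)$ and every sufficiently small constant $\varepsilon>0$, no randomized polynomial-time policy with myopic feedback and budget $k\,\varepsilon^{-1/2+\alpha}$ has expected spread at least $(1-\varepsilon)\OPT(k)$ on all inputs. This holds even for acyclic graphs whose paths have at most two edges.
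\end{theorem}

In particular, under these assumptions no efficient policy guarantees $(1-e^{-c\ell/k})\OPT(k)$ for all $\ell$, however small the constant $c>0$ is.

\subsection{From Small-Set Expansion to Tuples}
For an edge-weighted undirected graph $H$ without isolated vertices, let $\mathsf T$ be the transition operator of its random walk, and let $\lambda$ be the stationary distribution proportional to weighted degree. Inner products are taken with respect to $\lambda$. Put $e(U):=\langle\one_U,\mathsf T\one_U\rangle$.

\begin{fact}[{\cite[Theorem 3.5]{RST}}]\label{fact:sse}
Assume SSEH. There is a constant $c\in(0,1]$ such that, for every integer $q\ge2$, it is NP-hard to distinguish the following cases for a given $H$.
\begin{itemize}
\item[] \emph{Yes:} some set $U$ has $\lambda(U)=1/q$ and $e(U)\ge\lambda(U)/2$.
\item[] \emph{No:} every set $U$ has $e(U)\le\lambda(U)^{1+c}+q^{-4}$.
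\end{itemize}
\end{fact}

In~\cite{RST}, the Yes case has expansion at most $\epsilon_0+o(\epsilon_0)$, and the No case reads $e(U)\le\Gamma_{\varrho}(\lambda(U))+\gamma$. Here $\epsilon_0,\gamma>0$ are arbitrary, and $\Gamma_\varrho$ is Gaussian noise stability at correlation $\varrho=1-\epsilon_0/2$. We fix a small $\epsilon_0$, take $\gamma=q^{-4}$, and use the standard hypercontractive bound $\Gamma_\varrho(x)\le x^{2/(1+\varrho)}$.

\begin{lemma}\label{lem:tuples}
For every $a\in(0,1)$ there are an integer $d$ and $\kappa\in(0,1)$ such that the following holds for all large $q$. Given $H$, one can compute in polynomial time a distribution $\mathcal D$ on $d$-tuples of vertices such that:
\begin{itemize}
\item in the Yes case, all $d$ entries lie in $U$ with probability at least $\kappa/q$;
\item in the No case, for every $W$ with $\lambda(W)\le q^{-a}$, at least $ad$ entries lie in $W$ with probability at most $2/q^2$.
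\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hard}}
Let $a:=\alpha/4$, take $d$ and $\kappa$ from Lemma~\ref{lem:tuples}, and put $q:=\lfloor\sqrt{\kappa/(16\varepsilon)}\rfloor$. If $\varepsilon$ is small, then $q$ is large and $\varepsilon^{-1/2+\alpha}\le q^{1-3a}$. Let $H$ have $m$ vertices, and put $K:=q^3m^d$ and $k:=4K/q$.

\subparagraph*{Construction.}
For each vertex $u$ of $H$, create a group of $K_u:=\lceil K\lambda(u)\rceil$ \emph{relays}. A root has an edge of probability $1$ to every relay. For each $d$-tuple $y$, create $\lfloor Kq\,\mathcal D(y)\rfloor$ \emph{targets}. If $u$ occurs $j\ge1$ times in $y$, every relay in the group of $u$ has an edge of probability $1-q^{-j/(dK_u)}$ to each of these targets. Rounding the probabilities to within $n^{-5}$ changes the spread of any policy by at most $n^{-2}$, which we ignore.

Say that a target \emph{fails} if none of its incoming edges is live. Targets fail independently, each with probability $1/q$. The graph has $n\le2Kq$ nodes. Let $Z$ be the expected spread of the root, which is known explicitly. The expected spread of a policy is at most $Z$ plus the expected number of failed targets that it seeds, with equality if it seeds the root.

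\subparagraph*{Yes Case.}
Seed the root and all the relays of $U$, of which there are at most $K/q+m\le2K/q$. This reveals all incoming edges of at least $\kappa K-m^d\ge\kappa K/2$ targets. By Chebyshev's inequality, with probability at least $3/4$, at least $\kappa K/(3q)$ of these targets fail. Seed up to $K/q$ of the failed ones. The budget $k$ is respected, so $\OPT(k)\ge Z+\kappa K/(4q)$. Since $\varepsilon n\le\kappa K/(8q)$, we obtain
\begin{equation}\label{eq:yes}
(1-\varepsilon)\OPT(k)\ge Z+\frac{\kappa K}{8q}.
\end{equation}

\subparagraph*{No Case.}
Let $\pi$ be any policy with budget $\ell\le q^{1-3a}k=4Kq^{-3a}$. At each moment, let $W$ be the set of vertices for which at least an $a$ fraction of the group has been seeded. This set only grows, and $\lambda(W)\le\ell/(aK)\le q^{-a}$. Call a target \emph{$W$-exposed} if at least $ad$ entries of its tuple lie in $W$.

Suppose that a target is not exposed when $\pi$ seeds it. Given the history, the probability that none of its unobserved incoming edges is live is at most $q^{-(1-a)^2}\le q^{-1+2a}$. So the expected number of failed targets seeded in this way is at most $\ell q^{-1+2a}\le4q^{-a}K/q$.

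For a fixed set $W$ with $\lambda(W)\le q^{-a}$, let $X_W$ be the number of failed $W$-exposed targets. By Lemma~\ref{lem:tuples}, at most $2K/q$ targets are $W$-exposed, so $X_W$ is binomial with mean at most $2K/q^2$. The number of failed targets that are exposed when seeded is at most $\max_WX_W$, where $W$ ranges over at most $2^m$ sets. By Jensen's inequality,
\[
\E\Bigl[\max_WX_W\Bigr]\le\ln\sum_W\E\bigl[e^{X_W}\bigr]\le m+(e-1)\frac{2K}{q^2}\le\frac{5K}{q^2}.
\]
For large $q$ we conclude that
\begin{equation}\label{eq:no}
\sigma(\pi)\le Z+\Bigl(4q^{-a}+\frac5q\Bigr)\frac Kq\le Z+\frac{\kappa K}{16q}.
\end{equation}

The right-hand sides of \eqref{eq:yes} and \eqref{eq:no} differ by at least $\kappa n/(32q^2)$, a constant fraction of $n$. If a policy as in the theorem existed, we could simulate it on a constant number of sampled live-edge graphs and so decide the problem of Fact~\ref{fact:sse} with bounded error. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

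\section{Conclusions and Future Work}\label{sec:future}
With $\ell$ seeds and myopic feedback, the greedy algorithms and the best non-adaptive set lose a $\Theta(k/\ell)$ fraction of $\OPT(k)$ in the worst case. An efficient policy can reduce the loss to $(k/\ell)^{2-o(1)}$, and under the assumptions of Theorem~\ref{thm:hard} the exponent $2$ is optimal.

Several problems remain. The factor $2^{O(\sqrt{\log(1/\varepsilon)})}$ arises from applying Fact~\ref{fact:cuts} separately to each phase, and a joint count might make it polylogarithmic. It would be good to base the lower bound on NP-hardness alone. Our reduction uses a budget that holds in every execution, so it leaves open the exponent for budgets that hold only in expectation. Finally, the best constant factor at $\ell=k$ is still unknown.

\begin{thebibliography}{99}
\bibitem{AAK} A.~Agarwal, S.~Assadi, and S.~Khanna. Stochastic submodular cover with limited adaptivity. In \emph{SODA}, 2019.
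\bibitem{ACCFR} M.~Aizenman, J.~T. Chayes, L.~Chayes, J.~Fr\"ohlich, and L.~Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. \emph{Comm. Math. Phys.}, 92, 1983.
\bibitem{AN} A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular functions. \emph{Management Science}, 62(8), 2016.
\bibitem{AH} G.~de Azevedo and U.~Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.
\bibitem{BBCL} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.
\bibitem{BSZ} D.~Bradac, S.~Singla, and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In \emph{APPROX/RANDOM}, 2019.
\bibitem{CLL} J.~Chen, Y.~Liu, and S.~Lu. An improved parameterized algorithm for the minimum node multiway cut problem. \emph{Algorithmica}, 55(1), 2009.
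\bibitem{CPST} W.~Chen, B.~Peng, G.~Schoenebeck, and B.~Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. In \emph{AAAI}, 2020.
\bibitem{Cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{DPV} G.~D'Angelo, D.~Poddar, and C.~Vinci. Improved approximation factor for adaptive influence maximization via simple greedy strategies. In \emph{ICALP}, 2021. arXiv:2007.09065.
\bibitem{GV} M.~X. Goemans and J.~Vondr\'ak. Stochastic covering and adaptivity. In \emph{LATIN}, 2006.
\bibitem{GK} D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{J. Artif. Intell. Res.}, 42, 2011. arXiv:1003.3967.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. \emph{Theory of Computing}, 11, 2015.
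\bibitem{Man} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. \emph{Algorithms}, 11(1), 2018.
\bibitem{Marx} D.~Marx. Parameterized graph separation problems. \emph{Theoret. Comput. Sci.}, 351(3), 2006.
\bibitem{OSSS} R.~O'Donnell, M.~Saks, O.~Schramm, and R.~Servedio. Every decision tree has an influential variable. In \emph{FOCS}, 2005.
\bibitem{PC} B.~Peng and W.~Chen. Adaptive influence maximization with myopic feedback. In \emph{NeurIPS}, 2019.
\bibitem{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC}, 2010.
\bibitem{RST} P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. In \emph{CCC}, 2012. arXiv:1011.2586.
\bibitem{Salha} G.~Salha, N.~Tziortziotis, and M.~Vazirgiannis. Adaptive submodular influence maximization with myopic feedback. In \emph{ASONAM}, 2018.
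\bibitem{Tang} J.~Tang, K.~Huang, X.~Xiao, L.~V.~S. Lakshmanan, X.~Tang, A.~Sun, and A.~Lim. Efficient approximation algorithms for adaptive seed minimization. In \emph{SIGMOD}, 2019.
\bibitem{VL} S.~Vaswani and L.~V.~S. Lakshmanan. Adaptive influence maximization in social networks: Why commit when you can adapt? arXiv:1604.08171, 2016.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:prel}}
\subsection*{Proof of Lemma~\ref{lem:couple}}
Let $L^A$ be $L$ with the edges entering $A$ removed. Let $\gamma$ be the probability that $\pi$, run on $L^A$, selects a node of $A$. Until it does so, $\pi$ sees only edges whose tail is outside $A$. These edges have the same law in $L^A$ as they have in $L$ conditioned on $R_t=A$. Hence $\sigma(\pi;\{A\})=\mu(A)\gamma$.

Let $F$ be the event that $L$ has no edge from $P$ to $A$. It has probability $u_P(A)$ and is independent of $L^A$. Run $\pi$ on $L$ and on $L^A$ with the same random bits. The two runs agree up to and including the first selection of a node that lies in $A$ or has an edge of $L$ into $A$. If $F$ holds and the run on $L^A$ selects a node of $A$, then the run on $L$ selects such a node, and that node is not in $P$.

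Whether the run on $L$ selects $v$ does not depend on the edges leaving $v$. So the probability that $v$ is selected and is such a node equals $x_vr_v(A)$. A union bound gives $u_P(A)\gamma\le\sum_{v\notin P}x_vr_v(A)$. \qed

\section{Missing Proofs from Section~\ref{sec:greedy}}
\subsection*{Proof of Lemma~\ref{lem:pool}}
Since $\Phi(\emptyset)=0$, the final set satisfies $\Phi(P)\ge0$, and $\Phi(P\cup\{v\})\le\Phi(P)$ for all $v$. Write $w_P(A):=\min\{\tau,1/u_P(A)\}$.

(a) Let $A$ be disjoint from $P$ and let $t\in A$. By \eqref{eq:delete}, $\PP[R_t=A]\,(1/u_P(A)-1)$ is the probability that $R_t^{-P}=A$ and some live edge goes from $P$ to $A$. For fixed $t$ these events are disjoint, and each implies that $P$ reaches $t$. Therefore
\begin{equation}\label{eq:odds}
\sum_{A:\,A\cap P=\emptyset}\mu(A)\Bigl(\frac1{u_P(A)}-1\Bigr)\le\sigma(P).
\end{equation}
Let $b$ be the mass of the members of $\cO$ that meet $P$. They contribute at most $-\tau b$ to $\Phi(P)$. By \eqref{eq:odds}, $0\le\Phi(P)\le\sigma(P)-\tau b$, so $b\le\sigma(P)/\tau$. Every other member $A$ of $\cC$ is disjoint from $P$ and has $1/u_P(A)-1\ge\tau/2-1\ge\tau/3$. By \eqref{eq:odds} again, these members have total mass at most $3\sigma(P)/\tau$.

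(b) Fix $v\notin P$. Adding $v$ to $P$ decreases no value $w_P(A)$, and it increases the total penalty in $\Phi$ by at most $2\tau\delta(\cO)$. Let $A\in\cO\setminus\cC$ with $v\notin A$, and write $u=u_P(A)\ge2/\tau$ and $r=r_v(A)$. Then, reading $1/0$ as $\infty$,
\[
w_{P\cup\{v\}}(A)-w_P(A)=\min\Bigl\{\tau-\frac1u,\ \frac{r}{u(1-r)}\Bigr\}\ge\frac ru.
\]
As $\Phi$ does not increase, the sum of $\mu(A)r_v(A)/u_P(A)$ over these sets is at most $2\tau\delta(\cO)$. The same sum over the members of $\cO\setminus\cC$ that contain $v$ is at most $\frac\tau2\delta(\cO)$. All members of $\cO\setminus\cC$ are disjoint from $P$, so Lemma~\ref{lem:couple} and $\sum_vx_v\le k$ give
\[
\sigma(\pi;\cO\setminus\cC)\le\sum_{v\notin P}x_v\sum_{A\in\cO\setminus\cC}\frac{\mu(A)\,r_v(A)}{u_P(A)}\le3\tau k\,\delta(\cO).
\]
\qed

\section{Missing Proofs from Section~\ref{sec:policy}}
\subsection*{Proof of Lemma~\ref{lem:plan}}
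Throughout, $S$ is the final set. For each $j$, every set outside $\cO'_j$ either meets $S$ or belongs to $\cB$. A set that meets $P_j$ is outside $\cO'_j$, so $\sigma(P_j)\le\sigma(S)+\mu(\cB)$. By Lemma~\ref{lem:pool}(a),
\[
\mu(\cB)\le\sum_{j=1}^J\mu(\cC_j)\le\frac{4J}{\tau}\bigl(\sigma(S)+\mu(\cB)\bigr).
\]
The first claim follows because $\tau\ge8J$.

Let $\delta_j:=\delta(\cO_j)$. Each greedy step of iteration $j$ newly meets a mass of at least $\delta_j$. Hence $\mu(\cO'_j\setminus\cO_j)\ge6\tau k\delta_j$, and in particular $6\tau k\delta_1\le\sigma(S)$. The sets outside $\cO'_j$ contribute at least $\sigma(\pi)-\sigma(\pi;\cO'_j)$ to $\sigma(S)+\sigma(\pi;\cB)$. The sets in $\cO'_j\setminus\cO_j$ meet $S$ and contribute their whole mass. With $D:=\sigma(\pi)-\sigma(S)-\sigma(\pi;\cB)$, Lemma~\ref{lem:pool}(b) gives
\begin{equation}\label{eq:epoch}
D\le\sigma(\pi;\cO'_j)-\mu(\cO'_j\setminus\cO_j)\le3\tau k\,(\delta_{j-1}-2\delta_j).
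\end{equation}
Multiply \eqref{eq:epoch} by $2^{j-2}$ and sum over $j=2,\dots,J$. The right-hand sides telescope, and we obtain $(2^{J-1}-1)D\le3\tau k\delta_1\le\sigma(S)/2$. Thus $D\le2^{1-J}\sigma(S)$. \qed

\subsection*{Proof of Lemma~\ref{lem:phase}}
We bound separately the contributions of the two ways in which the phase can end.

Suppose first that it ends with fewer than $T$ seeds, at history $h$. Then $I_v\le M/(\tau k)$ for all $v\notin Q$. Apply Lemma~\ref{lem:couple} with $P=\emptyset$ to $\pi$ in the instance conditioned on $h$. In that instance a pending set $A$ has $r_v(A)=0$ for $v\in Q$, by (i), while $r_v(A)$ is unchanged for $v\notin Q$. So the part of the pending mass that $\pi$ collects, given $h$, is at most
\[
\sum_{v\notin Q}\PP[v\in S(\pi)\mid h]\,I_v\le M/\tau.
\]
At the end of the phase, $\E[M]=\sum_t\PP[R_t\text{ is pending}]\le\mu(\cB)$. Hence this case contributes at most $\mu(\cB)/\tau$.

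For the other case, consider a step that seeds $v$ at history $h$, and let $M'$ be the pending mass after it. No set becomes pending during a phase. Condition on $h$ and on $R_t=A$, where $A$ is pending. If $v\in A$, then $A$ ceases to be pending. If $v\notin A$, no edge from $v$ to $A$ is live, so each such edge $e$ is phantom independently with probability $\eta p_e$. At least one of them is phantom with probability at least $\eta r_v(A)$: to see this, sample each edge with probability $p_e$ and then keep each sampled edge with probability $\eta$. Summing over $t$ and $A$ gives
\[
\E[M'\mid h]\le M-\eta I_v\le\Bigl(1-\frac{\eta}{\tau k}\Bigr)M.
\]
Let $Y_j$ be the pending mass after $j$ steps of the phase, or $0$ if the phase has fewer than $j$ steps. Then $\E[Y_0]\le\mu(\cB)$ and $\E[Y_{j+1}]\le(1-\eta/(\tau k))\,\E[Y_j]$. By the choice of $T$, $\E[Y_T]\le\mu(\cB)/\tau$. This bounds the contribution of the case in which the phase selects $T$ seeds. \qed

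\subsection*{Proof of Lemma~\ref{lem:lost}}
Draw the states of all edges in advance. Independently, edge $e$ is live with probability $p_e$, phantom with probability $\eta p_e(1-p_e)$, and dead otherwise. A configuration $\omega$ of states determines the run of $\rho$. Fix a node $t$.

Let $\omega$ be a configuration of positive probability in which $t$ is lost, and let $A:=R_t$. Let $C_i$ be the set of phantom edges from $Q_i$ to $A$, and put $C:=C_1\cup\dots\cup C_s$ and $N:=|C|$. The sets $C_i$ are disjoint and non-empty, so $N\ge s$. Let $\omega^*$ be obtained from $\omega$ by making the edges of $C$ live. Then
\begin{equation}\label{eq:flip}
\PP[\omega]\le\eta^N\,\PP[\omega^*].
\end{equation}
The two configurations have the same dead edges. By $(\ast)$, the first phase selects the same set $Q_1$ in both. In $\omega^*$ a live edge goes from $Q_1$ to $A$, so the seeds of $\rho$ reach $t$ in $\omega^*$.

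Now fix $\omega^*$ and $N$. We claim that at most $8^{sN}$ configurations $\omega$ give rise to this pair. Such an $\omega$ is determined by the sequence $(C_1,\dots,C_s)$. It therefore suffices to show that, given $C_1,\dots,C_{i-1}$, there are at most $8^N$ possibilities for $C_i$.

First, these data determine $Q_1,\dots,Q_i$. Indeed, the dead edges of $\omega$ are those of $\omega^*$, which determines $Q_1$. Suppose that $Q_1,\dots,Q_j$ are determined for some $j<i$. On the edges leaving these sets, $\omega$ is obtained from $\omega^*$ by making $C_1,\dots,C_j$ phantom. So $Q_{j+1}$ is determined, by $(\ast)$.

Let $H$ be the graph of live edges of $\omega^*$. The edges of $H$ entering $A$ are exactly those of $C$. Since $t\in A$ and $Q_i\cap A=\emptyset$, the set $C$ is a $(Q_i,t)$-cut of $H$. Also, every node of $A$ reaches $t$ in $H-C$. Consider the family given by Fact~\ref{fact:cuts} for $(H,Q_i,t,N)$, which depends only on the data we have fixed. It has a member $C'$ such that every node of $A$ reaches $t$ in $H-C'$. An edge of $C_i$ goes from $Q_i$ to $A$, so it must belong to $C'$; otherwise $Q_i$ would reach $t$ in $H-C'$. Thus $C_i$ is a subset of one of at most $4^N$ sets of size at most $N$. This proves the claim.

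Combining the claim with \eqref{eq:flip} and $\eta=16^{-s}$, we obtain
\[
\PP[t\text{ is lost}]\le\sum_{N\ge s}(8^s\eta)^N\,\PP[S(\rho)\cap R_t\neq\emptyset]\le2^{1-s^2}\,\PP[S(\rho)\cap R_t\neq\emptyset].
\]
Summing over $t$ completes the proof. \qed

\section{Missing Proofs from Section~\ref{sec:hard}}
\subsection*{Proof of Lemma~\ref{lem:tuples}}
Let $b:=c/5$, and let $g$ be a power of two with $a(1+b)^g\ge2$. Put $d:=\lceil3/(a^2b)\rceil$ and $\kappa:=2^{-gd}$. To sample from $\mathcal D$, draw a vertex $z$ from $\lambda$ and output the endpoints of $d$ independent random walks of length $g$ from $z$. As $g$ and $d$ are constants, $\mathcal D$ can be computed in polynomial time.

In the Yes case, let $\theta_j:=\langle\one_U,\mathsf T^j\one_U\rangle/\lambda(U)$, so that $\theta_1\ge1/2$. Since $\mathsf T$ is self-adjoint, the Cauchy--Schwarz inequality gives $\theta_{2j}=\|\mathsf T^j\one_U\|^2/\lambda(U)\ge\theta_j^2$. Hence $\theta_g\ge2^{-g}$. Conditioning on $z\in U$ and using Jensen's inequality, we find that all endpoints lie in $U$ with probability at least $\lambda(U)\theta_g^d\ge\kappa/q$.

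In the No case, put $\beta_i:=\max\{q^{-2},q^{-a(1+b)^i}\}$, and define
\[
W_0:=W,\qquad W_{i+1}:=\{z:(\mathsf T\one_{W_i})(z)>\beta_i^b\}.
\]
We show by induction that $\lambda(W_i)\le\beta_i$. This holds for $i=0$. If it holds for $i$, Markov's inequality gives $\lambda(W_{i+1})\le\beta_i^{1-b}$. Hence
\[
\beta_i^b\,\lambda(W_{i+1})\le e(W_i\cup W_{i+1})\le\bigl(2\beta_i^{1-b}\bigr)^{1+c}+q^{-4}\le5\beta_i^{1+3b},
\]
where we used $(1-b)(1+c)\ge1+3b$ and $q^{-4}\le\beta_i^2$. For large $q$ this gives $\lambda(W_{i+1})\le\beta_i^{1+b}\le\beta_{i+1}$, completing the induction. In particular, $\lambda(W_g)\le q^{-2}$.

Pointwise, $\mathsf T\one_{W_i}\le q^{-ab}+\one_{W_{i+1}}$, and so $\mathsf T^g\one_W\le gq^{-ab}+\one_{W_g}$. If $z\notin W_g$, the endpoints therefore lie in $W$ independently, each with probability at most $gq^{-ab}$. The probability that at least $ad$ endpoints lie in $W$ is at most
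\[
q^{-2}+2^d\bigl(gq^{-ab}\bigr)^{ad}\le q^{-2}+(2g)^dq^{-3}\le2q^{-2}
\]
for large $q$. \qed
\end{document}
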